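# The heavy ball method for an exact penalty function with one additional variable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Exact penalty functions with one additional variable $\varepsilon$ are singular where the solutions lie, and their gradient flow can run into the singularity at a point that is not a KKT point. We ask whether momentum removes this difficulty for Ma's logarithmic penalty function, taken on the whole tube in which the logarithm is finite. Suppose that this tube is bounded and satisfies the extended Mangasarian-Fromovitz condition, that the exponents satisfy $1<\beta\le\delta<\gamma$, and that the penalty parameter is fixed and large. For almost every initial state below an explicit energy level, the heavy ball trajectory never meets the singular set. Both this trajectory and a heavy ball algorithm with step halving accumulate only at KKT points. For equality constraints, with $1<\beta<2$, $\alpha,\delta\ge2$ and $\gamma\ge\delta+1$, we find the exact rate of the continuous dynamics at a nondegenerate minimizer. If the friction $a$ is at most critical, almost every trajectory converging to the minimizer satisfies $|\varepsilon(t)|=\exp(-2at/(\beta+2\delta)+o(t))$. The exponent is independent of the penalty parameter, the data and the number of constraints.

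**MSC2010:** 90C30, 37N40

## INTRODUCTION

We study the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad F_j(x)=0\ \ (j\in E),\qquad g_\ell(x)\le0\ \ (\ell\in I),\tag{P}$$

where $f,F_j,g_\ell:\mathbb R^n\to\mathbb R$ are twice continuously differentiable and the index sets are finite. The feasible set $S$ is assumed nonempty.

Huyer and Neumaier [1] penalized equality constraints by means of one more variable $\varepsilon>0$, through functions such as

$$f(x)+\frac1{2\varepsilon}\,\frac{\|F(x)-\varepsilon w\|^2}{1-q_0\|F(x)-\varepsilon w\|^2}+\sigma\sqrt\varepsilon .\tag{1}$$

Wang, Ma and Zhou [2] extended the construction, and Dolgopolik [3, 4] reduced its exactness to that of nonsmooth penalty functions. For (P), Ma [5] proposed

$$f_\sigma(x,\varepsilon)=f(x)-|\varepsilon|^\alpha\ln\Big(1-\frac{\Delta(x,\varepsilon)}{|\varepsilon|^{2\delta}}\Big)+\sigma|\varepsilon|^\beta,\tag{2}$$

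where $\Delta$ is the squared violation of the constraints shifted by $|\varepsilon|^\gamma w$. Here $\varepsilon$ may have either sign, and the domain is a tube that narrows to $S$ as $\varepsilon\to0$.

The theorems in these papers describe minimizers and stationary points, or outer iterations in which each penalty problem is assumed solved. In [5] the inner solver may be any unconstrained method. However, the choice matters. For $\beta<2$, which includes the value $\beta=1.9$ used in the computations of [5], the gradient flow can reach $\varepsilon=0$ in finite time at a point that is not a KKT point (Example 1).

The shape of the domain suggests a remedy. A ball with inertia bounces between the walls of a funnel, and the bounces push it away from the tip. We therefore ask whether the heavy ball [6], applied to $z=(x,\varepsilon)$ with $\sigma$ fixed, solves (P), and at what rate it drives $\varepsilon$ to zero. Under the compactness and regularity assumptions stated below, we obtain three results.

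- Almost every admissible trajectory avoids the singular set (Theorem 1).
- The trajectories, and the iterates of a discrete algorithm, accumulate only at KKT points when $\beta\le\delta$ and $\sigma$ is large (Theorem 2 and Corollary 1).
- For equality constraints, $1<\beta<2$, $\alpha,\delta\ge2$ and $\gamma\ge\delta+1$, the variable $\varepsilon$ decays near a nondegenerate minimizer with exponent at least $2a/(\beta+2\delta)$, where $a$ is the friction. Unless $a$ is too large, equality holds for almost every trajectory (Theorem 3).

The classical theory of the heavy ball [7] treats potentials without singularities. Inertial dynamics with penalty or smoothing terms are studied in [8–10] for convex or monotone problems, with the parameter prescribed as a function of time. Here the problem is nonconvex and the dynamics produces the schedule itself. We know of no earlier convergence theorem for an inertial method on (1) or (2).

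Several tools come from mechanics. The volume argument in Theorem 1 is the one used for the improbability of collisions [11–13], and the heavy ball step is known to be conformally symplectic [14]. Adiabatic invariants for strong constraining forces are treated in [15, 16], and ours is modelled on the invariant of Lewis [17]. Rates for power-like objectives were obtained from perturbed energies in [18].

## THE PENALTY FUNCTION AND ITS HEAVY BALL DYNAMICS

Fix $\alpha>0$, $\beta>1$, $\gamma>\delta>0$, $\sigma>0$, $\bar\varepsilon>0$ and a vector $w\ge0$. Write $c=(F,g)$ and

$$r_j=F_j(x)-|\varepsilon|^\gamma w_j,\qquad r_\ell=(g_\ell(x)-|\varepsilon|^\gamma w_\ell)^+,\qquad \Delta=\|r\|^2,\qquad s=\Delta/|\varepsilon|^{2\delta}.$$

We define $f_\sigma$ by (2) if $0<|\varepsilon|<\bar\varepsilon$ and $s<1$, by $f(x)$ on $S\times\{0\}$, and by $+\infty$ elsewhere. The definition in [5] keeps only $0<s<\frac12$, whereas the proof of Theorem 3 there works with $s<1$. We use the latter region, on which the logarithm is a barrier (see Remark 2).

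Let $S_0$ be the set of feasible points at which some $c_i$ vanishes. The *singular set* is $Z=S_0\times\{0\}$, and we put $\Omega=\operatorname{dom}f_\sigma\setminus Z$. A point $(x,0)$ lies in $\Omega$ only if $E=\emptyset$ and $g(x)<0$, and near such a point $f_\sigma=f+\sigma|\varepsilon|^\beta$. Hence $\Omega$ is open and $f_\sigma$ is $C^1$ on $\Omega$. Its gradient is locally Lipschitz where $\varepsilon\ne0$. Put

$$U=-|\varepsilon|^\alpha\ln(1-s),\quad V=\sigma|\varepsilon|^\beta,\quad \lambda=\frac{2|\varepsilon|^{\alpha-2\delta}}{1-s}\,r,\quad W=\lambda\cdot r,\quad R=|\varepsilon|^\gamma\lambda\cdot w,$$

with $U=0$ and $\lambda=0$ when $\varepsilon=0$. Differentiation gives

$$\nabla_xf_\sigma=\nabla f+\sum_i\lambda_i\nabla c_i,\qquad \varepsilon\,\partial_\varepsilon f_\sigma=\alpha U-\delta W-\gamma R+\beta V.\tag{3}$$

For $\ell\in I$ we have $\lambda_\ell\ge0$, and $\lambda_\ell=0$ if $g_\ell(x)\le0$.

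The following assumptions hold throughout.

**(A$_1$)** The set $T=\{x:\|(F(x),g(x)^+)\|\le\bar\varepsilon^\delta+\bar\varepsilon^\gamma\|w\|\}$ is compact.

**(A$_2$)** The set $S_0$ has Lebesgue measure zero.

Assumption (A$_2$) holds if $\nabla c_i(x)\neq0$ whenever $x\in S$ and $c_i(x)=0$. It also holds if each $c_i$ is analytic and not identically zero.

**Lemma 1** *Let $\bar H=\min_Tf+\sigma\bar\varepsilon^\beta$. For each $H_0<\bar H$, the set $\{f_\sigma\le H_0\}$ is a compact subset of $\Omega\cup Z$.*

*Proof:* On $\operatorname{dom}f_\sigma$ we have $\|(F,g^+)\|\le|\varepsilon|^\delta+|\varepsilon|^\gamma\|w\|$, so $x\in T$. On the sublevel set, $U$ is therefore bounded and $|\varepsilon|$ stays away from $\bar\varepsilon$. Let $(x,\varepsilon)$ be a limit of points of this set. If $\varepsilon\ne0$, the bound on $U$ gives $s<1$, and $f_\sigma$ is continuous there. If $\varepsilon=0$, then $x\in S$, and $f(x)\le H_0$ because $f\le f_\sigma$. □

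For a friction $a>0$, the heavy ball equation on $\Omega$ is

$$\ddot z+a\dot z+\nabla f_\sigma(z)=0.\tag{4}$$

A *state* is a pair $(z,v)\in\Omega\times\mathbb R^{n+1}$. Its energy is $H(z,v)=f_\sigma(z)+\frac12\|v\|^2$, and along (4) we have $\dot H=-a\|\dot z\|^2$. A state is *admissible* if $H<\bar H$. Admissible states form an open set, and any given state is admissible once $\sigma$ is large. A trajectory is *complete* if it exists in $\Omega$ for all $t\ge0$.

The discrete heavy ball step is

$$\Psi_h(z,v)=(z+hv^+,v^+),\qquad v^+=e^{-ah}v-h\nabla f_\sigma(z).$$

**Lemma 2** *Each state determines a unique maximal forward solution $\Phi_t$ of (4). If it exists on $[0,t]$, then the iterates $\Psi_{t/N}^j$, $j\le N$, are defined for large $N$, and $\Psi_{t/N}^j-\Phi_{jt/N}\to0$ uniformly in $j$. For every set $\mathcal N\subset\mathbb R^{2n+2}$, with $\operatorname{vol}$ denoting outer Lebesgue measure,*

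$$\operatorname{vol}\Psi_h^{-1}(\mathcal N)\le e^{a(n+1)h}\operatorname{vol}\mathcal N,\qquad \operatorname{vol}\Phi_t^{-1}(\mathcal N)\le e^{a(n+1)t}\operatorname{vol}\mathcal N.\tag{5}$$

*Proof:* Existence is Peano's theorem. Uniqueness needs checking only at points $(x,0)\in\Omega$. There (4) splits into $\ddot x+a\dot x+\nabla f(x)=0$ and $\ddot\varepsilon+a\dot\varepsilon+V'(\varepsilon)=0$. If $\dot\varepsilon=0$ at this point, then $\varepsilon$ remains zero, since $\frac12\dot\varepsilon^2+V$ is nonincreasing. Otherwise $\dot\varepsilon=\chi(\varepsilon)$ locally, where $\chi'=-a-V'(\varepsilon)/\chi$. This equation is Lipschitz in $\chi\ne0$, so it determines $\chi$ and then $\varepsilon(t)$.

Next, stop the polygon through the iterates when it leaves a fixed compact neighborhood of the orbit in $\Omega\times\mathbb R^{n+1}$. The stopped polygons are uniformly Lipschitz, and their limits solve (4). By uniqueness they converge to the orbit, so for large $N$ they are not stopped.

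The map $\Psi_h$ consists of the scaling $v\mapsto e^{-ah}v$ and two shears, which preserve volume by Fubini's theorem. This proves the first bound in (5). For open $\mathcal N$ we have $\Phi_t^{-1}(\mathcal N)\subset\liminf_N(\Psi_{t/N}^N)^{-1}(\mathcal N)$, so Fatou's lemma gives the second. Outer regularity extends it to all $\mathcal N$. □

**Theorem 1** *The trajectory of almost every admissible state is complete.*

*Proof:* Admissible trajectories have speed at most $\bar v=(2\sigma\bar\varepsilon^\beta)^{1/2}$. Suppose that one of them ends at a finite time $t_*$. By Lemma 1, $z(t)$ tends to a point of $\Omega\cup Z$. This point lies in $Z$, since otherwise the solution could be continued. Thus $\operatorname{dist}(z(t),Z)\le\bar v(t_*-t)$.

For $\tau>0$ let $\mathcal N_\tau=\{(z,v):\operatorname{dist}(z,Z)\le\bar v\tau,\ \|v\|\le\bar v\}$. As $S_0$ is compact and null,

$$\operatorname{vol}\mathcal N_\tau\le C\tau\operatorname{vol}\{x:\operatorname{dist}(x,S_0)\le\bar v\tau\}=o(\tau).$$

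At the largest multiple of $\tau$ smaller than $t_*$, the state lies in $\mathcal N_\tau$. By (5), the admissible states with $t_*\le t_1$ therefore have outer measure at most $(t_1/\tau+1)e^{a(n+1)t_1}o(\tau)$. Let $\tau\to0$, and then $t_1\to\infty$. □

## ALGORITHM

The following method keeps $\sigma$ fixed and uses only values and gradients of $f_\sigma$.

**Algorithm 1**

**Step 1** Choose $a>0$ and an admissible state $(z^0,v^0)$. Put $N:=3$ and $k:=0$.

**Step 2** Put $h=1/N$ and $(z_0,v_0)=(z^k,v^k)$. Compute $(z_j,v_j)=\Psi_h(z_{j-1},v_{j-1})$ for $j=1,\dots,N$, breaking off if $z_j\notin\Omega$.

**Step 3** If all $z_j$ lie in $\Omega$ and
$$H(z_N,v_N)+\tfrac a2d_k\le H(z_0,v_0),\qquad d_k:=h\sum_{j=1}^N\|v_j\|^2,$$
go to Step 4. Otherwise double $N$ and repeat Step 2.

**Step 4** Put $(z^{k+1},v^{k+1})=(z_N,v_N)$, increase $k$ by one, and go to Step 2.

**Theorem 2** *For almost every admissible initial state, Algorithm 1 generates an infinite bounded sequence $(z^k)$. Let $(x^*,\varepsilon^*)$ be an accumulation point of such a sequence, or of a complete admissible trajectory as $t\to\infty$. Then either $\varepsilon^*\ne0$ and $\nabla f_\sigma(x^*,\varepsilon^*)=0$, or $\varepsilon^*=0$ and $x^*$ is a Fritz John point of (P).*

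*Proof:* Accepted states are admissible, so they are bounded. Suppose that the trajectory starting from $(z^k,v^k)$ is complete. By Lemma 2, as $N\to\infty$,

$$d_k\to d:=\int_0^1\|\dot z\|^2dt,\qquad H(z_N,v_N)\to H(z_0,v_0)-ad.$$

If $d>0$, the test is passed for large $N$. If $d=0$, the state is an equilibrium and the test is passed at once.

Hence the algorithm can stall only at a state in the null set excluded by Theorem 1. Every accepted state is the image of the initial state under one of countably many finite compositions of the maps $\Psi_{1/N}$. By (5), the initial states that lead to stalling form a null set.

Now let $z^*=(x^*,\varepsilon^*)$ be an accumulation point. It lies in $\Omega\cup Z$ by Lemma 1. Suppose that the conclusion fails. We construct a Lipschitz vector field $\xi$ on a ball around $z^*$, and a number $\rho>0$, such that

$$\langle\nabla f_\sigma,\xi\rangle\le-\rho\quad\text{at the points of }\Omega\text{ in this ball}.\tag{6}$$

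If $\varepsilon^*\ne0$, take the constant field $-\nabla f_\sigma(z^*)$. If $\varepsilon^*=0$, then $x^*$ is feasible but not a Fritz John point. So $F'(x^*)$ has full row rank, and Motzkin's theorem gives $d^*\in\ker F'(x^*)$ with $\nabla f(x^*)\cdot d^*<0$ and $\nabla g_\ell(x^*)\cdot d^*<0$ for all active $\ell$. Let $\xi=(d(x),0)$, where $d(x)$ is the orthogonal projection of $d^*$ onto $\ker F'(x)$. By (3) and the signs of the $\lambda_\ell$, we have $\langle\nabla f_\sigma,\xi\rangle\le\nabla f(x)\cdot d(x)$ near $z^*$, however large $\lambda$ may be. This gives (6).

The test in Step 3 implies $\sum_kd_k<\infty$, and the path in round $k$ has length at most $\sqrt{d_k}$. Consequently, infinitely many rounds lie entirely in the ball. In such a round, $\pi_j=\langle v_j,\xi(z_j)\rangle$ satisfies

$$\pi_{j+1}=\langle v_{j+1},\xi(z_j)\rangle+\langle v_{j+1},\xi(z_{j+1})-\xi(z_j)\rangle\ge\pi_j+h\big(\rho-C\|v_j\|-C\|v_{j+1}\|^2\big).$$

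Choose $1\le j_1\le N/3$ and $2N/3<j_2\le N$ with $\|v_{j_1}\|^2,\|v_{j_2}\|^2\le3d_k$. Summing over $j_1\le j<j_2$ gives $\rho/3\le C(\sqrt{d_k}+d_k)$. This is impossible for large $k$.

For a trajectory, $\int_0^\infty\|\dot z\|^2dt<\infty$, and in the ball $\frac d{dt}\langle\dot z,\xi(z)\rangle\ge\rho-C\|\dot z\|-C\|\dot z\|^2$. The same argument applies on unit time intervals. □

The *extended Mangasarian-Fromovitz condition* on $T$ means that, for $x\in T$, the only solution of

$$\sum_i\lambda_i\nabla c_i(x)=0,\qquad\lambda_\ell\ge0,\qquad\lambda_\ell=0\text{ if }g_\ell(x)<0\tag{7}$$

is $\lambda=0$. It implies (A$_2$). By compactness, it also yields a constant $\Lambda$ such that $\|\lambda\|\le\Lambda$ whenever $x\in T$, $\nabla f+\sum_i\lambda_i\nabla c_i=0$, and $\lambda$ obeys the sign conditions in (7).

**Corollary 1** *Assume this condition, $\beta\le\delta$, and*

$$\sigma>\Lambda\big(\delta\bar\varepsilon^{\delta-\beta}+\gamma\|w\|\bar\varepsilon^{\gamma-\beta}\big)/\beta.$$

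*For almost every admissible initial state, $\varepsilon\to0$ and every accumulation point of $x$ is a KKT point of (P). This holds both for (4) and for Algorithm 1.*

*Proof:* If $\varepsilon\ne0$ and $\nabla_xf_\sigma=0$, then $\|\lambda\|\le\Lambda$, so (3) gives

$$\varepsilon\,\partial_\varepsilon f_\sigma\ge\beta\sigma|\varepsilon|^\beta-\Lambda\big(\delta|\varepsilon|^\delta+\gamma\|w\||\varepsilon|^\gamma\big)>0.\tag{8}$$

This excludes the first alternative in Theorem 2. Under the stated condition, Fritz John points are KKT points. □

**Remark 1** If $E\ne\emptyset$, the proofs of Theorems 1 and 2 use only Lemma 1, the local Lipschitz continuity of the gradient for $\varepsilon\ne0$, and the form of $\nabla_xf_\sigma$ in (3). They then hold for every $\beta>0$. They also hold for (1) with $q_0>0$ and $0<\varepsilon<\bar\varepsilon$, with $T=\{\|F\|\le q_0^{-1/2}+\bar\varepsilon\|w\|\}$ and $\beta=\frac12$ in the definition of $\bar H$.

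## LOCAL CONVERGENCE RATE

This section concerns the continuous dynamics (4), under the following additional hypotheses.

**(H$_1$)** $I=\emptyset$, $1\le m=|E|<n$, and $f,F$ are $C^3$.

**(H$_2$)** $1<\beta<2$, $\alpha\ge2$, $\delta\ge2$ and $\gamma\ge\delta+1$.

**(H$_3$)** $x^*$ is a KKT point with multiplier $\lambda^*$, $f(x^*)<\bar H$, and $F'(x^*)$ has rank $m$. The Hessian of the Lagrangian restricted to $\ker F'(x^*)$, denoted by $B$, has least eigenvalue $\mu>0$.

The exponents $(\alpha,\beta,\gamma,\delta)=(5,1.9,4,3)$ used in the computations of [5] satisfy (H$_2$). Put

$$\theta=\frac{2a}{\beta+2\delta},\qquad\theta_1=\frac{2a}{\beta+2},\qquad\nu=\frac{a-\sqrt{(a^2-4\mu)^+}}2.$$

For a function $\phi$ of time, write

$$\langle\phi\rangle(t)=\int_t^{t+1}\phi,\qquad\operatorname{ord}\phi=\liminf_{t\to\infty}\big(-t^{-1}\ln\|\phi(t)\|\big).$$

Let $\mathcal B$ be the set of admissible states whose trajectories are complete and converge to $(x^*,0)$. In Lemmas 3–6 we fix one such trajectory. Since $S_0=S$, its component $\varepsilon$ never vanishes, and by symmetry we take $\varepsilon>0$. All estimates are for large $t$, and constants may depend on the trajectory.

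Let $u=F(x)$, $J=F'(x)$, $M=(JJ^T)^{-1}$ and $b=M(F''(x)[\dot x,\dot x]-J\nabla f)$. By (3) and (4),

$$M(\ddot u+a\dot u)=b-\lambda,\qquad\varepsilon(\ddot\varepsilon+a\dot\varepsilon)=\delta W+\gamma R-\alpha U-\beta V.\tag{9}$$

Define

$$K=\tfrac12\dot u^TM\dot u,\qquad\mathcal E=K+\tfrac12\dot\varepsilon^2+U+V,\qquad\tilde K=K+U-b\cdot u,$$

$$Q=u^TM\dot u,\qquad P=\varepsilon\dot\varepsilon,\qquad\Xi=U+|R|+\|u\|.$$

Fix $0<\kappa<1/\beta-1/2$ and put $\zeta=\|\dot x\|+\mathcal E^\kappa$. The symbol $\approx$ means equality up to $O(\zeta(\mathcal E+W))$.

**Lemma 3** *We have $\dot z\to0$ and $\mathcal E\to0$. Moreover,*

$$W/\varepsilon\le\ddot\varepsilon+a\dot\varepsilon+C\varepsilon^{\beta-1},\qquad W\le\dot P+aP+CV,\tag{10}$$

$$(1+|\dot\varepsilon|/\varepsilon)\,\Xi\approx0,\qquad|P|+|Q|+\|u\|=O(\mathcal E^{1+\kappa}),\tag{11}$$

*and*

$$\begin{aligned}\tfrac d{dt}\tilde K&\approx-2aK-\delta(\dot\varepsilon/\varepsilon)W,&\dot Q&=2K-W+O(\Xi),\\ \tfrac d{dt}(\tfrac12\dot\varepsilon^2+V)&\approx-a\dot\varepsilon^2+\delta(\dot\varepsilon/\varepsilon)W,&\dot P&\approx\dot\varepsilon^2+\delta W-\beta V.\end{aligned}\tag{12}$$

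*Proof:* Since $W=2\varepsilon^\alpha s/(1-s)$,

$$\varepsilon^\delta\|\lambda\|\le W+2\varepsilon^\alpha,\qquad U=\varepsilon^\alpha\ln\Big(1+\frac W{2\varepsilon^\alpha}\Big)\le\varepsilon^\alpha\ln\frac1\varepsilon+\frac{\varepsilon W}2.$$

The last step uses $\ln(\varepsilon+\varepsilon y)\le\varepsilon y$ for $y\ge0$. Together with $\|u\|\le C\varepsilon^\delta$ and (H$_2$), these bounds give

$$\Xi\le C\varepsilon\big(W+\varepsilon\ln(1/\varepsilon)\big).\tag{13}$$

In particular $\Xi=o(W+V)$. Since $\delta\ge2$, the second equation in (9) gives the first inequality in (10). Multiplying by $\varepsilon$ and using $\varepsilon\ddot\varepsilon\le\dot P$ gives the second.

The velocity is bounded, so $P\to0$. Hence $\langle W\rangle\to0$ by (10), and $\langle U\rangle\to0$ by (13). The quantity $\frac12\|\dot z\|^2+U+V=H-f(x)$ has a limit. Its unit means tend to zero, because $\int_0^\infty\|\dot z\|^2dt<\infty$. So the limit is zero, which proves the first assertion.

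We have $\varepsilon\le C\mathcal E^{1/\beta}$. Therefore $\varepsilon+|\dot\varepsilon|\le C\mathcal E^{1/2}$ and $\varepsilon\ln(1/\varepsilon)\le C\mathcal E^{1/2+\kappa}$. Now (11) follows from (13) and $Q=O(\|u\|)=O(\varepsilon^2)$.

Finally, (9) and the definition of $U$ give

$$\dot K=-2aK+(b-\lambda)\cdot\dot u+O(\|\dot x\|K),\qquad\dot U=\lambda\cdot\dot u+(\dot\varepsilon/\varepsilon)(\alpha U-\delta W-\gamma R).$$

Since $\ddot x=O(1+\|\lambda\|)$, we have $\dot b=O(\|\dot x\|(1+\|\lambda\|))$, and so $\dot b\cdot u=O(\|\dot x\|(W+\varepsilon^2))\approx0$. With (11), this proves the formula for $\tilde K$. The other three follow directly from (9), (11) and $\lambda\cdot u=W+R$. □

For constants $c_1,c_2$, let $L=\tilde K+\frac12\dot\varepsilon^2+V+c_1Q+c_2P$. Lemma 3 gives $L=(1+o(1))\mathcal E$, $U\approx0$, and

$$\dot L\approx-2(a-c_1)K-(a-c_2)\dot\varepsilon^2-\beta c_2V-(c_1-\delta c_2)W.\tag{14}$$

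Near $x^*$, let $X(x)$ be a $C^2$ matrix whose columns form an orthonormal basis of $\ker F'(x)$. The tangential variables are

$$y=X(x^*)^T(x-x^*),\qquad q=X(x)^T\dot x,\qquad Y=(y,q).$$

We regard $B$ as a matrix in the basis $X(x^*)$. The pair $(y,u)$ is a system of local coordinates for $x$.

**Lemma 4** *We have $\operatorname{ord}\mathcal E\ge\beta\theta$ and $\operatorname{ord}Y\ge\min(\nu,\operatorname{ord}\mathcal E)$. In particular, $\zeta\le Ce^{-\omega t}$ for some $\omega\in(0,2a)$.*

*Proof:* In (14) take $c_2=\theta$ and $c_1=\delta\theta+\eta$, with $\eta>0$ small. Then $2(a-c_1)=\beta\theta-2\eta$ and $2(a-c_2)\ge\beta\theta$. The term $-\eta W$ absorbs the error $O(\zeta W)$. Thus $\dot L\le-(\beta\theta-3\eta)L$ for large $t$, which proves the first bound.

We have $\dot x=Xq+J^TM\dot u$ and $x-x^*=X(x^*)y+O(\|u\|+\|y\|^2)$. Also $X^T\nabla f=X^T(\nabla f+J^T\lambda^*)=By+O(\|u\|+\|y\|^2)$. Since $X^TJ^T=0$, the force $J^T\lambda$ drops out of the equation for $q$, and

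$$\dot y=q+o(\|Y\|)+O(\|u\|),\qquad\dot q=-aq-By+o(\|Y\|)+O(\|u\|+\|\dot u\|^2).$$

The forcing terms are $O(\mathcal E)$. The eigenvalues of the linear part have real parts at most $-\nu$. In a norm adapted to this part, $\frac d{dt}\|Y\|\le-(\nu-\eta)\|Y\|+C\mathcal E$ for large $t$, which proves the second bound. The last claim follows from $\|\dot x\|\le C(\|q\|+\mathcal E^{1/2})$. □

Put $p=1+2\delta/\beta$, so that $p\beta\theta=2a$. By Lemma 4 there are numbers $k$ with

$$(2a-\omega)/p<k<\operatorname{ord}\mathcal E.\tag{15}$$

**Lemma 5** *The limit $G_\infty=\lim_{t\to\infty}e^{2at}\varepsilon^{2\delta}(K+U)$ exists in $[0,\infty)$. For every $k$ satisfying (15),*

$$\langle\varepsilon^{2\delta}W\rangle=2G_\infty\langle e^{-2at}\rangle+O(e^{-(pk+\omega)t}).\tag{16}$$

*Proof:* Let $G=\varepsilon^{2\delta}\tilde K-\delta\varepsilon^{2\delta-2}PQ$. Since $\varepsilon^{-2}PQ=O(\varepsilon\mathcal E)$, we have $G=\varepsilon^{2\delta}(K+U+O(\zeta\mathcal E))$. Differentiating,

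$$\dot G=\varepsilon^{2\delta}\Big[\tfrac d{dt}\tilde K+\delta\frac{\dot\varepsilon}\varepsilon(2\tilde K-\dot Q)\Big]-\delta\varepsilon^{2\delta-2}\big((2\delta-2)\dot\varepsilon^2+\dot P\big)Q.$$

By (12), $2\tilde K-\dot Q=W+O(\Xi)$. The two terms containing $(\dot\varepsilon/\varepsilon)W$ therefore cancel, and by (11) the bracket is $\approx-2aK$. In the last term, $Q=O(\varepsilon^2\zeta)$ and $\dot\varepsilon^2+|\dot P|=O(\mathcal E+W)$. Hence

$$\dot G+2aG=\varepsilon^{2\delta}\,O(\zeta(\mathcal E+W)).$$

By (10), $\langle W\rangle=O(e^{-kt})$. Thus $\varepsilon^{2\delta}\zeta(\mathcal E+W)$ has unit means $O(e^{-(pk+\omega)t})$. Since $pk+\omega>2a$, the derivative of $e^{2at}G$ is integrable, and

$$\varepsilon^{2\delta}(K+U)=G_\infty e^{-2at}+O(e^{-(pk+\omega)t}).$$

By (11) and (12), we also have

$$\tfrac d{dt}(\varepsilon^{2\delta}Q)=\varepsilon^{2\delta}\big(2(K+U)-W+O(\zeta(\mathcal E+W))\big),\qquad\varepsilon^{2\delta}Q=O(e^{-(pk+\omega)t}).$$

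Integration over $[t,t+1]$ gives (16). □

**Lemma 6** *If $G_\infty=0$, then $\operatorname{ord}\mathcal E\ge\beta\theta_1$.*

*Proof:* Let $k$ satisfy (15). Since $1<\beta<2$, integrating the first inequality in (10) gives $\langle W/\varepsilon\rangle=O(e^{-k(1-1/\beta)t})$. By Hölder's inequality and (16),

$$\langle W\rangle\le\langle\varepsilon^{2\delta}W\rangle^{\frac1{2\delta+1}}\langle W/\varepsilon\rangle^{\frac{2\delta}{2\delta+1}}=O(e^{-k't}),\qquad k'=k+\frac\omega{2\delta+1}.$$

Take $c_1=0$ and $c_2=\theta_1$ in (14). Since $2(a-\theta_1)=\beta\theta_1\le2a$, we obtain $\dot L\le-(\beta\theta_1-\eta)L+CW$ for every $\eta>0$ and large $t$. Therefore $\operatorname{ord}\mathcal E\ge\min(\beta\theta_1,k')$. If $\operatorname{ord}\mathcal E<\beta\theta_1$, letting $k$ increase to $\operatorname{ord}\mathcal E$ gives a contradiction. □

**Theorem 3** *Assume (H$_1$)–(H$_3$).*

*(a) The set $\mathcal B$ contains almost every state with $z$ sufficiently close to $(x^*,0)$ and $H-f(x^*)$ sufficiently small. In particular, it is not a null set.*

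*(b) Every trajectory starting in $\mathcal B$ satisfies*

$$\operatorname{ord}\varepsilon\ge\theta,\qquad\operatorname{ord}F(x)\ge\delta\theta,\qquad\operatorname{ord}(x-x^*)\ge\min(\nu,\beta\theta).$$

*Moreover, $\langle\lambda\rangle\to\lambda^*$ and $\langle\nabla f_\sigma\rangle\to0$.*

*(c) Suppose that $a\le2\sqrt\mu$, or more generally that*

$$(n-m)\sqrt{(a^2-4\mu)^+}<\frac{2am(\delta-1)}{\beta+2}.\tag{17}$$

*Then for almost every state in $\mathcal B$,*

$$\lim_{t\to\infty}\frac{\ln|\varepsilon(t)|}t=-\frac{2a}{\beta+2\delta},\qquad\langle\|\nabla f_\sigma\|\rangle\ge e^{(\delta-\beta)\theta t-o(t)}.$$

*Proof:* (a) Near $x^*$ we have $f(x)\ge f(x^*)+\rho\|y\|^2-C\|u\|$ for some $\rho>0$. On the domain of $f_\sigma$ we have $\|u\|\le C|\varepsilon|^\delta$, and $\delta>\beta$. So near $(x^*,0)$,

$$f_\sigma\ge f(x^*)+\rho\|y\|^2+\tfrac\sigma2|\varepsilon|^\beta.$$

A trajectory that starts nearby with small excess energy therefore stays in a prescribed small neighborhood. There $x^*$ is the only Fritz John point. There is also no stationary point with $\varepsilon\ne0$: the rank condition bounds $\lambda$ at such a point, and (8) holds for small $|\varepsilon|$ because $\beta<\delta$. Theorems 1 and 2 now give convergence for almost every such state. These states contain a nonempty open set, since $f_\sigma(x^*,\varepsilon)\to f(x^*)$ as $\varepsilon\to0$.

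(b) The three rates follow from Lemma 4, together with $|\varepsilon|\le C\mathcal E^{1/\beta}$ and $\|u\|\le C|\varepsilon|^\delta$. Integrate the first equation in (9) over $[t,t+1]$, treating $M\ddot u$ by parts. Since $\dot u\to0$ and $b\to\lambda^*$, we obtain $\langle\lambda\rangle\to\lambda^*$. Integrating (4) gives $\langle\nabla f_\sigma\rangle\to0$.

(c) Suppose first that $G_\infty>0$. Then $|\varepsilon|^{2\delta}\mathcal E\ge\frac12G_\infty e^{-2at}$ for large $t$. By Lemma 4,

$$\liminf_{t\to\infty}\frac{\ln|\varepsilon|}t\ge\frac{-2a+\beta\theta}{2\delta}=-\theta.$$

Together with (b), this gives the limit. Since $W\le|\varepsilon|^\delta\|\lambda\|$, formula (16) gives $\langle\|\lambda\|\rangle\ge e^{(3\delta\theta-2a)t-o(t)}$. Here $3\delta\theta-2a=(\delta-\beta)\theta>0$. The gradient bound follows from (3) and the rank condition.

It remains to prove that the states with $G_\infty=0$ form a null set. The variables $(Y,u,\dot u,\varepsilon,\dot\varepsilon)$ are $C^1$ coordinates for $(z,\dot z)$ near $((x^*,0),0)$. Fix a small $\eta>0$, and for large integers $t$ let $\Pi_t$ be the box

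$$\|Y\|\le e^{-(\nu-\eta)t},\quad|\varepsilon|\le e^{-(\theta_1-\eta)t},\quad\|u\|\le e^{-(\delta\theta_1-\eta)t},\quad|\dot\varepsilon|,\|\dot u\|\le e^{-(\beta\theta_1/2-\eta)t}.$$

We have $\nu\le a/2<\beta\theta_1$. By Lemmas 4 and 6, a trajectory with $G_\infty=0$ therefore lies in $\Pi_t$ at all large integer times $t$. The volume of $\Pi_t$ is at most $Ce^{-(\Theta-(2n+2)\eta)t}$, where

$$\begin{aligned}\Theta&=2(n-m)\nu+\big(1+\tfrac\beta2\big)\theta_1+m\big(\delta+\tfrac\beta2\big)\theta_1\\&=a(n+1)+\frac{2am(\delta-1)}{\beta+2}-(n-m)\sqrt{(a^2-4\mu)^+}.\end{aligned}$$

By (17), $\Theta>a(n+1)$. For small $\eta$, (5) then gives $\sum_t\operatorname{vol}\Phi_t^{-1}(\Pi_t)<\infty$. The Borel-Cantelli lemma completes the proof. □

**Remark 2** The multiplier appears only as a time average of the force exerted by the wall of the tube. If $\alpha>\delta$, then $\lambda\to0$ as $\varepsilon\to0$ within $s\le\frac12$. So when $\lambda^*\ne0$, every trajectory starting in $\mathcal B$ must leave that region at arbitrarily late times. This is why we use the full barrier.

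**Remark 3** We do not bound the number of inner steps of Algorithm 1, and Theorem 3 is not asserted for the discrete method. We do not know whether (17) can be removed.

## EXAMPLES

We take $(\alpha,\beta,\gamma,\delta)=(5,1.9,4,3)$, $\bar\varepsilon=\frac12$ and $0\le w\le1$.

**Example 1** In $\mathbb R^2$, consider

$$\min\ -x_1/\|x\|\quad\text{s.t.}\quad\|x\|-1=0,$$

with both functions smoothed near the origin, away from $T$. In polar coordinates $x=(1+u)(\cos\varphi,\sin\varphi)$, we have $f_\sigma=-\cos\varphi+\Gamma(u,\varepsilon)$ with $\Gamma=U+V$. The KKT points are $(\pm1,0)$.

The gradient flow is $\dot\varphi=-\sin\varphi/(1+u)^2$ and $(\dot u,\dot\varepsilon)=-\nabla\Gamma$. The ratio $s$ is constant along the field $(\delta r+\gamma|\varepsilon|^\gamma w,\ \varepsilon)$. The derivative of $\Gamma$ along this field is thus $\alpha U+\beta V\ge\beta\Gamma$, and the field has length $O(\Gamma^{1/\beta})$. Hence $\dot\Gamma\le-\rho\,\Gamma^{2-2/\beta}$ for some $\rho>0$, and $2-2/\beta<1$. Every gradient trajectory starting with $\Gamma<\sigma\bar\varepsilon^\beta$ and $\sin\varphi\ne0$ therefore reaches $Z$ in finite time, at a point that is not a KKT point.

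For the heavy ball, take $\sigma$ as in Corollary 1. Almost every admissible trajectory with initial energy $H<1$ converges to the minimizer $x^*=(1,0)$. Here $n-m=m=1$ and $2(\delta-1)/(\beta+2)>1$, so (17) holds for every $a>0$. By Theorem 3, almost every such trajectory satisfies

$$|\varepsilon(t)|=\exp\big(-\tfrac{20}{79}at+o(t)\big).$$

**Example 2** In the same problem take $w=0$, $x(0)=x^*$ and $\dot x(0)=0$. Then $x(t)\equiv x^*$, and $\dot\varepsilon+a\varepsilon$ decreases while $\varepsilon>0$. If $\dot\varepsilon(0)<-a\varepsilon(0)<0$, the trajectory reaches $Z$ in finite time. Such states are admissible when $\varepsilon(0)$ and $\dot\varepsilon(0)$ are small. The exceptional set in Theorem 1 can therefore be nonempty.

## REFERENCES

1. Huyer W, Neumaier A (2003) A new exact penalty function. *SIAM J Optim* **13**, 1141–58.
2. Wang CY, Ma C, Zhou JC (2014) A new class of exact penalty functions and penalty algorithms. *J Global Optim* **58**, 51–73.
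3. Dolgopolik MV (2016) Smooth exact penalty functions: a general approach. *Optim Lett* **10**, 635–48.
4. Dolgopolik MV (2016) Smooth exact penalty functions II: a reduction to standard exact penalty functions. *Optim Lett* **10**, 1541–60.
5. Ma C (2018) A new exact penalty function method for nonlinear programming problems. *ScienceAsia* **44**, 268–76.
6. Polyak BT (1964) Some methods of speeding up the convergence of iteration methods. *USSR Comput Math Math Phys* **4**(5), 1–17.
7. Attouch H, Goudou X, Redont P (2000) The heavy ball with friction method, I. The continuous dynamical system. *Commun Contemp Math* **2**, 1–34.
8. Attouch H, Czarnecki MO (2016) Asymptotic behavior of gradient-like dynamical systems involving inertia and multiscale aspects. arXiv:1602.00232.
9. Boţ RI, Csetnek ER, László SC (2018) Second-order dynamical systems with penalty terms associated to monotone inclusions. *Anal Appl* **16**, 601–22.
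10. Adly S, Maulén JJ, Vilches E (2026) Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization. arXiv:2601.15208.
11. Saari DG (1971) Improbability of collisions in Newtonian gravitational systems. *Trans Amer Math Soc* **162**, 267–71.
12. Aizenman M (1978) A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math J* **45**, 809–13.
13. Fleischer S, Knauf A (2018) Improbability of wandering orbits passing through a sequence of Poincaré surfaces of decreasing size. arXiv:1802.08566.
14. França G, Sulam J, Robinson DP, Vidal R (2020) Conformal symplectic and relativistic optimization. *Adv Neural Inf Process Syst* **33**.
15. Rubin H, Ungar P (1957) Motion under a strong constraining force. *Comm Pure Appl Math* **10**, 65–87.
16. Bornemann F (1998) *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Lecture Notes in Mathematics 1687, Springer.
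17. Lewis HR (1967) Classical and quantum systems with time-dependent harmonic-oscillator-type Hamiltonians. *Phys Rev Lett* **18**, 510–2.
18. Aujol JF, Dossal C, Rondepierre A (2019) Optimal convergence rates for Nesterov acceleration. *SIAM J Optim* **29**, 3131–53.
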